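\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Uni}{\mathrm{Uni}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\Union}{\mathrm{Union}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Pricing Local \& Global Fairness Together\\ in Federated Learning: A Sharp Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what it costs to be fair both locally and globally in federated learning (FL). Hamman and Dutta draw Global and Local Disparity as two overlapping regions, made up of Unique, Redundant, and Masked Disparity. Under amortized log-loss, each fairness requirement alone costs exactly its region: the Global Disparity $G$ or the Local Disparity $L$ of the labels. We ask whether the two together cost the union of the regions. They do in the known canonical cases, but in general less than one bit of Masked Disparity can cost the entire label, however long it is. We find the sharp worst-case law. With $q$ groups, the joint price is at most $G+\delta(L)(\ln q+3)$, where $\delta(L)\approx\sqrt{2L}$ is the bias of a binary symmetric channel of capacity $L$. The coefficient $\delta(L)$ of $\ln q$ is optimal at every $L$, and the square root is needed even for binary labels and two groups. For Gaussian federations of any dimension, we determine the joint price exactly, as the value of a convex log-determinant program.
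\end{abstract}

\section{Introduction}

In \emph{federated learning} (FL), several clients train one model without pooling their records. Such a model can be asked to treat demographic groups equally over the whole population (\emph{global fairness}) or inside each client (\emph{local fairness}). Often both are wanted. E.g., a hospital network may answer for its outcomes as a whole, while each hospital answers for its own.

\citet{hd} measure the two kinds of unfairness by mutual information and compare them using partial information decomposition (PID). The result is a Venn diagram. Unique Disparity lies in both regions, Redundant Disparity only in the global one, and Masked Disparity only in the local one. They also define a convex program for the best accuracy under both constraints, the Accuracy and Global-Local Fairness Optimality Problem (AGLFOP). In their experiments, the dominant PID term indicates which constraint is expensive.

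This suggests a question that they do not pose. \emph{Do the regions of the diagram measure prices? In particular, is the price of both kinds of fairness the union of the two regions?} We measure accuracy by log-loss, so that prices and disparities have the same units. Each region then turns out to be a price, but the union does not. The reason is that a locally fair model cannot tell the sensitive attribute from a copy reshuffled within each client. If it is also globally fair, it must be globally fair to every such copy, and a copy may be far more informative about the label than the original.

Our contributions are the following:
\begin{itemize}
\item \textbf{Bounds on the joint price:} We prove single-letter upper and lower bounds (Theorem~\ref{thm:bounds}). The joint price equals the union under the independence and Markov conditions of Corollary~\ref{cor:venn}. In general it can be smaller, or larger by an unbounded factor (Section~\ref{sec:pid}).
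\item \textbf{A sharp square-root law:} We determine how far the joint price can exceed the price of global fairness. The answer is within a universal constant factor for every number of groups, and is asymptotically exact for many groups (Theorem~\ref{thm:law}). The same law holds for the multi-class AGLFOP with classification error (Corollary~\ref{cor:aglfop}).
\item \textbf{An exact convex program for Gaussian data:} We compute the joint price of every nonsingular Gaussian federation (Theorem~\ref{thm:gauss}). In the scalar case it has a closed form with three regimes (Corollary~\ref{cor:scalar}).
\end{itemize}

\textbf{Related Works.} \citet{zhao} bound the cost of a single parity constraint. In FL, \citet{wang} bound global unfairness by local unfairness and heterogeneity. The closest works on joint cost are \citet{hd} and \citet{duan}, who express the optimal error on a given distribution as a convex program; \citet{logo} give a post-processing method for both constraints. These programs are solved one distribution at a time. We know of no earlier sharp bound on the joint cost in terms of the separate costs, and no exact solution for Gaussian data.

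The price of \emph{one} independence constraint is well understood through the strong functional representation lemma \citep{sfrl,egw,zamani}, and Proposition~\ref{prop:sep} is a direct consequence of that work. Our tools for two constraints come from information-theoretic secrecy: soft covering \citep{wyner,hayashi}, the telescoping identity of \citet{ck}, and the continuity of entropy under transportation \citep{marton,pw}. The case of deterministic labels is essentially the wiretap formula of \citet{ck}. Our Gaussian converse borrows the ideas of re-coupling the noise \citep{sato} and of enhancing a channel until it is degraded \citep{ls}.

\section{Preliminaries}

\textbf{Notations.} A \emph{federation} is a joint law of a sensitive attribute $Z$, a client $S$, and a true label $Y$. It is either \emph{finite} (all three alphabets are finite) or \emph{Gaussian} (Section~\ref{sec:gauss}). Information is in nats, so one bit is $\ln2$. We write $h$ for binary entropy, $\kl$ for binary relative entropy, and $A-B-C$ for a Markov chain. The Global and Local Disparity of the labels are
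\[
G=\I(Z;Y),\qquad L=\I(Z;Y|S).
\]

\textbf{Background on Partial Information Decomposition.} For finite federations we use the same PID as \citet{hd}, applied to the labels.

\begin{definition}[Unique, Redundant, and Masked Disparity]
$\Uni$ is the minimum of $\I_Q(Z;Y|S)$ over laws $Q$ with the given $(Z,Y)$ and $(Z,S)$ marginals. Further, $\Red=G-\Uni$ and $\Syn=L-\Uni$.
\end{definition}

These terms are non-negative, with $\Red\le\I(Z;S)$ and $\Syn\le\I(Z;S|Y)$ \citep{broja}. The union of the two regions is
\[
\Union=\Uni+\Red+\Syn\le G+L.
\]

\section{Main Results}\label{sec:main}

We begin by defining prices. Let $(Z^n,S^n,Y^n)$ be $n$ independent records. A \emph{model} is any random variable $U$ jointly distributed with them. As in the AGLFOP, it may depend on the labels, so all of its loss is due to fairness. Its log-loss is $H(Y^n|U)$, the expected entropy of the conditional law of $Y^n$ (infinite if that law is not discrete).

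\begin{definition}[Prices of Fairness]
Let $\Pi(\epsilon_g,\epsilon_l)$ be the infimum of $\frac1nH(Y^n|U)$ over all $n$ and $U$ with
\[
\I(Z^n;U)\le n\epsilon_g,\qquad \I(Z^n;U|S^n)\le n\epsilon_l .
\]
The global price $\Pi_g$, the local price $\Pi_l$, and the \emph{joint price} $\Pi$ are the limits of $\Pi(\epsilon,\infty)$, $\Pi(\infty,\epsilon)$, and $\Pi(\epsilon,\epsilon)$ as $\epsilon\downarrow0$.
\end{definition}

Allowing batches and small violations only strengthens our lower bounds. It also makes the separate prices exact (proof in Appendix~\ref{app:sep}).

\begin{proposition}[Each Region Is a Price]\label{prop:sep}
$\Pi_g=G$ and $\Pi_l=L$. Hence $\Pi\ge\max\{G,L\}$.
\end{proposition}

\subsection{Partial Information Decomposition and the Joint Price}\label{sec:pid}

The next definition generalizes a reshuffled sensitive attribute.

\begin{definition}[Mirror Attribute]
A \emph{mirror} is a variable $W$ with $Y-(Z,S)-W$. In a finite federation it must be finite-valued. In a Gaussian federation it must be a linear function of $S$ plus standard Gaussian noise independent of $S$. Its \emph{defect} is
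\[
\Delta(W)=\sup_{T:\;T-S-(Z,W)}\big[\I(T;W)-\I(T;Z)\big].
\]
\end{definition}

If $(W,S)$ has the same law as $(Z,S)$, then $\Delta(W)=0$.

\begin{theorem}[Bounds on the Joint Price]\label{thm:bounds}
Let $W$ be a mirror, and let $T$ be any variable jointly distributed with $(Z,S,Y)$ such that $\I(Z;T|S)=0$. Then
\[
\I(Y;W)-\Delta(W)\;\le\;\Pi\;\le\;\I(Z;T)+\I(Y;Z,S|T).
\]
The upper bound is achieved by models that are exactly locally fair.
\end{theorem}

By the chain rule, the upper bound can also be written as
\begin{equation}\label{eq:cost}
\I(Z;T,Y)+\I(Y;S|T,Z).
\end{equation}
Taking $T=S$ gives $\Pi\le\I(Z;Y,S)$, which is at most $\ln q$ when there are $q$ groups.

\begin{corollary}\label{cor:venn}
Consider a finite federation.
(i) If $Z$ is independent of $S$, or $Z-S-Y$, or $Z-Y-S$, then $\Pi=\Union$.
(ii) If $Y$ is a function of $(Z,S)$, then $\Pi=H(Y)-\Delta(Y)$.
\end{corollary}

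Part (i) covers all three canonical examples of \citet{hd}. Proofs for this subsection are in Appendix~\ref{app:pid}.

\textbf{Canonical Examples.} Outside these cases, the union can err in either direction.

\begin{example}[Masked Disparity Can Be Free]
Let $Z$ be a fair bit. Let $Y$ and $S$ be copies of $Z$, flipped independently with the same probability in $(0,\frac12)$. The coupling $Y=S$ shows that $\Uni=0$, so $\Union=G+L>G$. A constant $T$ gives $\Pi\le\I(Y;Z,S)=G$. Hence $\Pi=G$.
\end{example}

\begin{example}[One Masked Bit Can Cost Everything]\label{ex:pair}
Let $Y$ and $Z$ be independent and uniform on the same $q$ symbols, and let $S$ be the unordered pair $\{Y,Z\}$. Then $\Uni=\Red=0$ and $\Syn=(1-\frac1q)\ln2$. Global fairness is free, and local fairness costs less than one bit. However, $Y$ is itself a mirror with zero defect. Hence $\Pi=\ln q=H(Y)$, the loss of a constant model.
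\end{example}

Compare this with a noisy XOR of independent fair bits $Z$ and $S$. The noise can be tuned to give the same three disparities, and then $\Pi=\Syn$ by Corollary~\ref{cor:venn}. So the three disparities do not determine the joint price. Changing the PID cannot help, because $G=0$ fixes all three terms in every non-negative PID.

\begin{example}[A Square Root with Binary Data]\label{ex:bin}
Fix $t\in[0,1]$ and take four equally likely clients. At client $s\in\{0,1\}$, everyone has $Z=0$ and $Y=s$. At clients $2$ and $3$, $Z$ is a fair bit, and $Y$ is $Z$ flipped with probability $\frac{1-t}2$ and $\frac{1+t}2$ respectively. Then $G=0$, and
\[
\Union=L=\tfrac12\big(\ln2-h(\tfrac{1+t}2)\big),\qquad
\Pi=h(\tfrac14)-h(\tfrac{1-t}4)\ge\tfrac{\ln3}4\,t .
\]
As $t\to0$ we have $L\sim t^2/4$, so the joint price has order $\sqrt L$.
\end{example}

\subsection{Fundamental Limits on the Joint Price}\label{sec:law}

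We now find the worst case. Let $\varphi(t)=\ln2-h(\frac{1+t}2)$, which increases from $0$ to $\ln2$ on $[0,1]$. Define
\[
\delta(\ell)=\varphi^{-1}\big(\min\{\ell,\ln2\}\big).
\]
The series $\varphi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}$ gives $t^2/2\le\varphi(t)\le t^2\ln2$. Thus $\delta(\ell)\le\sqrt{2\ell}$, and $\delta(\ell)\sim\sqrt{2\ell}$ as $\ell\to0$.

\begin{theorem}[Sharp Square-Root Law]\label{thm:law}
Let $q\ge2$ and $\ell\ge0$. Let $\mathcal E_q(\ell)$ be the supremum of $\Pi-G$ over finite federations with at most $q$ groups and $L\le\ell$, with any numbers of clients and labels. Then
\[
\delta(\ell)\max\Big\{\ln\Big\lfloor\frac q2\Big\rfloor,\frac14\Big\}\;\le\;\mathcal E_q(\ell)\;\le\;\delta(\ell)\,(\ln q+3).
\]
In particular, $\mathcal E_q(\ell)/\ln q\to\delta(\ell)$ as $q\to\infty$.
\end{theorem}

Local fairness costs $L$ when it is imposed alone. When it is added to global fairness, it can cost about $\sqrt{2L}\,\ln q$. The theorem also shows that one bit is the threshold in Example~\ref{ex:pair}. If $G=0$ and $L\le\ell<\ln2$, then for large $q$ the joint price is at most a fraction $\delta(\ell)+o(1)<1$ of $\ln q$.

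The proof (Appendix~\ref{app:law}) repairs the labels by resampling some within their client and erasing others. A minimax argument balances the two operations and produces the function $\delta$.

\begin{remark}[Single Records]\label{rem:one}
In a finite federation, any locally fair prediction $\hat Y$ for one record can serve as $T$ in Theorem~\ref{thm:bounds}. So its log-loss and Global Disparity satisfy $H(Y|\hat Y)+\I(Z;\hat Y)\ge\Pi$.
\end{remark}

The law therefore carries over to the AGLFOP with $\epsilon_l=0$, where there are no batches and the loss is $err=\Pr(\hat Y\ne Y)$.

\begin{corollary}[Classification Error]\label{cor:aglfop}
Every finite federation with $q$ labels admits a classifier with $\I(Z;\hat Y|S)=0$ and
\[
err\cdot\ln q+\I(Z;\hat Y)\le G+\delta(L)\ln q+\ln4 .
\]
For every even $q$ and $\ell\in[0,\ln2]$, there is a federation with $q$ labels, $q$ groups, and $L=\ell$ in which every classifier with $\I(Z;\hat Y|S)=0$ has
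\[
err\cdot\ln q+\I(Z;\hat Y)\ge G+\delta(L)\ln q-\ln4 .
\]
\end{corollary}

\subsection{An Optimization Framework for Gaussian Federations}\label{sec:gauss}

Now let $S\in\mathbb R^k$ be a continuous description of the client, such as a location, and let $(Z,S,Y)$ be jointly Gaussian with nonsingular covariance. After invertible affine changes of each variable,
\begin{equation}\label{eq:normal}
Z=MS+N,\qquad Y=AS+BN+E,
\end{equation}
where $S$, $N\in\mathbb R^d$, and $E$ are independent standard Gaussian vectors. The matrix $M$ describes demographic heterogeneity, and $B$ describes label bias within clients.

\begin{theorem}[Exact Gaussian Price]\label{thm:gauss}
For the federation \eqref{eq:normal}, the best bounds in Theorem~\ref{thm:bounds} coincide, and
\[
\Pi=\I(Z;S)+\I(Y;Z,S)+\max_{X,F}\ \ln\det X .
\]
The maximum is over positive definite $X\in\mathbb R^{k\times k}$ and $F\in\mathbb R^{d\times k}$ subject to the operator norm constraints
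\[
\left\|\begin{bmatrix}X\\AX-BF\\MX\end{bmatrix}\right\|\le1,\qquad
\left\|\begin{bmatrix}X\\AX-BF\\F\end{bmatrix}\right\|\le1 .
\]
This is a convex optimization problem.
\end{theorem}

The lower bound applies to all models, Gaussian or not. The proof (Appendix~\ref{app:gauss}) builds a mirror from the optimizer and a matching $T$ from the Lagrange multipliers.

\begin{corollary}[Three Regimes of Heterogeneity]\label{cor:scalar}
Let $Z=\kappa S+N$ and $Y=aS+bN+E$ be scalar, with $b\ne0$. Let $Z^*=\kappa S-N$ be the reflection of $Z$ about its client mean, and let $G^*=\I(Z^*;Y)$. Then
\[
\Pi=\begin{cases}
L+\I(Z;S), & |\kappa|\le |ab|/(1+b^2),\\
\max\{G,G^*\}, & |ab|/(1+b^2)\le|\kappa|\le|a/b|,\\
\I(Y;Z,S), & |\kappa|\ge|a/b| .
\end{cases}
\]
\end{corollary}

Here $G^*>G$ exactly when $\kappa ab<0$, that is, when the associations within and between clients have opposite signs. Their cancellation lowers the Global Disparity and leaves the joint price unchanged.

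\section{Numerical Demonstration}

Table~\ref{tab} evaluates the closed forms above; no models were trained.

\textbf{Demonstration A: Binary Data.} In Example~\ref{ex:bin}, the union underestimates the joint price by a factor that grows as the labels become fairer. At a parity gap of $0.1$ in the two mixed clients, the factor exceeds $11$.

\textbf{Demonstration B: Gaussian Data.} We take $a=2$ and $b=\pm1$, so $L=0.347$, with one value of $\kappa$ in each regime. In all three rows, $\Pi<G+L$ for $b=1$ and $\Pi>G+L$ for $b=-1$.

\begin{table}[h]
\centering\small
\caption{Joint prices in nats for Demonstration A (left) and Demonstration B (right).}\label{tab}
\begin{tabular}{cccc}
\toprule
$t$&$\Union$&$\Pi$&Ratio\\\midrule
1&0.3466&0.5623&1.6\\
0.5&0.0654&0.1856&2.8\\
0.1&0.0025&0.0292&11.6\\\bottomrule
\end{tabular}\qquad
\begin{tabular}{cccc}
\toprule
$\kappa$&$G$ $(b=1)$&$G$ $(b=-1)$&$\Pi$\\\midrule
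0.5&0.381&0&0.458\\
1.5&0.859&0.115&0.859\\
3&0.848&0.269&0.896\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The Global and Local Disparity of the labels price each fairness requirement exactly, but their sum is not a safe budget for both. Theorem~\ref{thm:law} gives a safe budget and shows that its leading term cannot be lowered.

Our lower bounds apply to every learning method. Our upper bounds assume access to the labels, as the AGLFOP does, and are not training algorithms. We have not found a formula for $\Pi$ in every finite federation, and we do not claim that the bounds of Theorem~\ref{thm:bounds} always meet. The constant $3$ in Theorem~\ref{thm:law} is not optimized, and the exact value of $\mathcal E_2(\ell)$ remains open.

\appendix

\section{Relevant Background}

Besides textbook identities, we use the following results.

\textbf{(F1) Strong functional representation} \citep{sfrl}. Let $X,Y,T$ take values in Polish spaces, with $i=\I(X;Y|T)<\infty$. There is a variable $V$, independent of $(X,T)$, such that $Y$ is a function of $(X,T,V)$ and $H(Y|T,V)\le i+\ln(i+1)+4$.

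\textbf{(F2) Transportation.} If $Q$ is a product of $n$ laws on a finite set, any law $P$ can be coupled to $Q$ with expected Hamming distance at most $\sqrt{n\KL(P\|Q)/2}$ \citep{marton}. If $Q$ is Gaussian with identity covariance, $P$ can be coupled to $Q$ with expected squared distance at most $2\KL(P\|Q)$ \citep{tal}.

\textbf{(F3) Multipliers} \citep[Section~3.1]{bs}. Let $x$ minimize a smooth function $f$ under smooth matrix constraints $g_i(x)\succeq0$. Suppose that in some direction all the $g_i$ have positive definite derivatives at $x$. Then there are $\Lambda_i\succeq0$ with $\Lambda_ig_i(x)=0$ such that $f-\sum_i\mathrm{tr}(\Lambda_ig_i)$ is stationary at $x$.

\section{Proof for Section~\ref{sec:main}}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
For any model, $H(Y^n|U)\ge\I(Y^n;Z^n|U)\ge nG-\I(Z^n;U)$. Conditioning also on $S^n$ gives $H(Y^n|U)\ge nL-\I(Z^n;U|S^n)$. For the matching upper bounds, apply (F1) to $Z^n$ and $Y^n$. Use constant $T$ and $U=V$ for global fairness, and $T=S^n$ and $U=(S^n,V)$ for local fairness.
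\end{proof}

\section{Additional Results and Proofs for Section~\ref{sec:pid}}\label{app:pid}

The first lemma passes from approximate to exact local fairness, uniformly in $n$. Note that $Z$ is itself a mirror.

\begin{lemma}\label{lem:round}
Let $W$ be a mirror, and generate $W^n$ from $(Z^n,S^n)$ record by record, conditionally independently of $(U,Y^n)$. Draw $\tilde W^n$ from $S^n$ through $P_{W|S}$, conditionally independently of $U$. If $\I(Z^n;U|S^n)\le n\epsilon$ with $\epsilon\le\frac12$, then
\[
|\I(U;W^n)-\I(U;\tilde W^n)|\le n\,\omega(\epsilon),
\]
where $\omega$ does not depend on $n$ or $U$, and $\omega(\epsilon)\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
By data processing,
$\KL(P_{US^nW^n}\|P_{US^n\tilde W^n})=\I(U;W^n|S^n)\le n\epsilon$.
Given $(U,S^n)$, the law of $\tilde W^n$ is a product, so we may couple $W^n$ and $\tilde W^n$ conditionally using (F2). Also, $W^n$ and $\tilde W^n$ have the same marginal law.

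\emph{Finite case.} The expected fraction of differing coordinates is at most $\tau=\sqrt{\epsilon/2}$. By Fano's inequality, both $H(W^n|\tilde W^n)$ and $H(\tilde W^n|W^n)$ are at most $n(h(\tau)+\tau\ln|\mathcal W|)$. The same bound then holds for $|H(W^n|U)-H(\tilde W^n|U)|$.

\emph{Gaussian case.} Here $\E|W^n-\tilde W^n|^2\le2n\epsilon$. Let $f_u$ be the density of $\tilde W^n$ given $U=u$, and let $g_u=\nabla\ln f_u$. Then
\[
\I(U;W^n)-\I(U;\tilde W^n)=\KL(P_{UW^n}\|P_{U\tilde W^n})+\E\big[\ln f_U(W^n)-\ln f_U(\tilde W^n)\big].
\]
The first term lies in $[0,n\epsilon]$. Since $f_u$ is a mixture of unit-covariance Gaussians, $\ln f_u(w)+|w|^2/2$ is convex. Hence
\[
|\ln f_u(w)-\ln f_u(w')|\le\big(|g_u(w)|+|g_u(w')|\big)|w-w'|+|w-w'|^2/2 .
\]
Moreover, $-g_U(\tilde W^n)$ is the conditional mean of the noise in $\tilde W^n$ given $(U,\tilde W^n)$. With $r=\dim W$, Jensen's inequality gives $\E\exp(|g_U(\tilde W^n)|^2/4)\le2^{nr/2}$. By the Donsker--Varadhan inequality, both $\E|g_U(W^n)|^2$ and $\E|g_U(\tilde W^n)|^2$ are at most $4n\epsilon+2nr\ln2$. Cauchy--Schwarz now bounds the second term in absolute value by $O(n\sqrt{r\epsilon})$.
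\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
\emph{Lower bound.} Let $U$ satisfy both constraints with tolerance $\epsilon$. Draw $\tilde W^n$ and $\tilde Z^n$ as in Lemma~\ref{lem:round}, independently of each other given $(U,S^n)$. Put $V_i=(\tilde W^{i-1},\tilde Z_{i+1}^n)$ and $T_i=(U,V_i)$. Then $V_i$ is independent of $(\tilde W_i,\tilde Z_i)$, and $T_i-S_i-(\tilde W_i,\tilde Z_i)$. Telescoping as in \citet{ck},
\begin{align*}
\I(U;\tilde W^n)-\I(U;\tilde Z^n)&=\sum_i\big[\I(U;\tilde W_i|V_i)-\I(U;\tilde Z_i|V_i)\big]\\
&=\sum_i\big[\I(T_i;\tilde W_i)-\I(T_i;\tilde Z_i)\big]\le n\Delta(W).
\end{align*}
The last step holds because $\Delta(W)$ depends only on the laws of $(S,W)$ and $(S,Z)$. Applying Lemma~\ref{lem:round} to both $W$ and $Z$ gives $\I(U;W^n)\le n(\Delta(W)+o(1))$ as $\epsilon\to0$, uniformly in $n$. Finally,
\[
H(Y^n|U)\ge\I(Y^n;W^n|U)\ge n\I(Y;W)-\I(U;W^n).
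\]

\emph{Upper bound.} Assume that the bound is finite, and attach a copy of $T$ to each record. By (F1), there is $V$ independent of $(Z^n,S^n,T^n)$ with $H(Y^n|T^n,V)\le n\I(Y;Z,S|T)+o(n)$. Let $\nu=\lceil e^{n\I(Z;T)}\rceil$. Using fresh randomness, form a list $\mathcal C$ of length $\nu$ that has $T^n$ in a uniform position and independent decoys of law $P_T^n$ elsewhere. Put $U=(\mathcal C,V)$.

This $U$ is a function of $T^n$ and of randomness independent of $(Z^n,S^n,T^n)$, so $\I(Z^n;U|S^n)=0$. Its loss is at most $\ln\nu+H(Y^n|T^n,V)$, as required.

It remains to check global fairness. Let $\iota$ be the information density of $(T^n,Z^n)$. Given $\mathcal C$, the law of $Z^n$ has density $\nu^{-1}\sum_{t\in\mathcal C}e^{\iota(t;\cdot)}$ with respect to $P_Z^n$. Each decoy term $e^{\iota(t;Z^n)}$ has conditional mean $1$ given $(T^n,Z^n)$. By Jensen's inequality,
\[
\I(Z^n;U)=\I(Z^n;\mathcal C)\le\E\ln\big(1+e^{\iota(T^n;Z^n)}/\nu\big)\le\ln2+\E\big|\iota(T^n;Z^n)-n\I(Z;T)\big| .
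\]
This is $o(n)$ by the law of large numbers in $L^1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:venn}]
(i) If $Z$ is independent of $S$, then $\Red=0$ and $\Union=L$, and $T=S$ gives $\Pi\le L$. Under either Markov chain, $\Syn=0$ and $\Union=G$. We get $\Pi\le G$ from $T=Y$ if $Z-S-Y$, and from $T=S$ if $Z-Y-S$. Proposition~\ref{prop:sep} gives equality in each case.

(ii) Take $W=Y$. For $T-S-Z$, the upper bound equals $H(Y)-[\I(T;Y)-\I(T;Z)]$. Optimize over $T$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:bin}]
Given either value of $Z$, the label is uniform, so $G=0$. The value of $L$ is immediate. Put $\alpha=(1-t)/4$.

Let $W$ equal $0$, $1$, $Z$, $1-Z$ at clients $0$, $1$, $2$, $3$. Then $W$ and $Y$ are fair bits with $\Pr(W\ne Y)=\alpha$, so $\I(Y;W)=\ln2-h(\alpha)$. Under any reweighting of the clients that gives clients $2$ and $3$ total mass $p$,
\[
\Pr(Z=1)=p/2\le\Pr(W=1)\le1-p/2 .
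\]
So $H(W|T)\ge H(Z|T)$ whenever $T-S-(Z,W)$. Hence $\Delta(W)\le\ln2-h(\frac14)$, and $\Pi\ge h(\frac14)-h(\alpha)$.

For the reverse inequality put $\eta=t/(1+t)$. At clients $0$ and $1$, let $T=Y$. At clients $2$ and $3$, with probability $2\eta$ let $T=\bot$ and let $Y$ be $W$ flipped with probability $\alpha$; otherwise let $T=Y$ be a fresh fair bit. This gives the correct law, since $2\eta\alpha+(1-2\eta)/2=(1-t)/2$, and $T$ is locally fair. We have $\Pr(T=\bot)=\eta$ and $\Pr(Z=1|T=y)=\alpha$ for $y\in\{0,1\}$. The upper bound is therefore
\[
\big[h(\tfrac14)-\eta\ln2-(1-\eta)h(\alpha)\big]+\eta\big[\ln2-h(\alpha)\big]=h(\tfrac14)-h(\alpha).
\]
This is at least $\frac t4\ln3$, because $h'\ge\ln3$ on $(0,\frac14]$.
\end{proof}

\section{Additional Results and Proofs for Section~\ref{sec:law}}\label{app:law}

The function $\delta$ comes from a variant of Pinsker's inequality in which one law may be scaled down.

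\begin{lemma}\label{lem:pinsker}
Let $P,Q$ be laws on a finite set with $\KL(P\|Q)\le\varphi(\delta)$, where $\delta\in[0,1]$. Then $\|P-cQ\|_1\le\delta$ for some $c\in[0,1]$.
\end{lemma}

\begin{proof}
By the minimax theorem,
\[
\min_{c\in[0,1]}\|P-cQ\|_1=\max_{|f|\le1}\big[\E_Pf-(\E_Qf)_+\big].
\]
Fix $f$, and put $x=\E_P\frac{1+f}2$, $y=\E_Q\frac{1+f}2$, and $y'=\max\{y,\frac12\}$. The bracket equals $2\tau$, where $\tau=x-y'$. If $\tau>0$, data processing and Taylor's formula give
\[
\varphi(\delta)\ge\kl(x\|y)\ge\kl(x\|y')=\int_0^\tau\frac{(\tau-u)\,du}{(y'+u)(1-y'-u)}\ge\kl(\tfrac12+\tau\|\tfrac12)=\varphi(2\tau).
\]
The last inequality uses $y'\ge\frac12$. Hence $2\tau\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Lower bound.} Let $t=\delta(\ell)$. Example~\ref{ex:bin} has $L\le\ell$ and $\Pi-G\ge t/4$.

Next let $k=\lfloor q/2\rfloor$, and let $S=(A_0,A_1)$ be uniform on $\{1,\dots,k\}^2$. Let $(i,j)$ be a pair of fair bits, independent of $S$, with $\Pr(i\ne j)=\frac{1+t}2$. Put
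\begin{equation}\label{eq:family}
Z=(i,A_i),\qquad Y=(j,A_j),\qquad W=(1-i,A_{1-i}).
\end{equation}
Then $L=\varphi(t)\le\ell$, and
\[
G=\varphi(t)+\tfrac{1-t}2\ln k,\qquad \I(Y;W)=\varphi(t)+\tfrac{1+t}2\ln k .
\]
Since $(W,S)$ has the law of $(Z,S)$, Theorem~\ref{thm:bounds} gives $\Pi-G\ge t\ln k$.

\emph{Upper bound.} If $L\ge\ln2$, use $\Pi\le\ln q$. Otherwise $L=\varphi(\delta)$ with $\delta=\delta(L)<1$. We construct a locally fair $T$ and bound the two terms of \eqref{eq:cost}.

\textbf{Step 1: Resample or erase.} Let $P$ be the law of $(Z,S,Y)$ and let $Q(z,s,y)=P(z,s)P(y|s)$, so that $\KL(P\|Q)=L$. Take $c$ from Lemma~\ref{lem:pinsker} and put $\eta=1-c$. Since $\eta\le\delta<1$, we have $c>0$.

Given $(Z,S)=(z,s)$, let $T_0$ equal each label $y$ with probability $cP(y|s)$, and an erasure $\bot$ with probability $\eta$. Thus $\I(Z;T_0|S)=0$. Couple $T_0$ maximally with $Y$ given $(Z,S)$, so that
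\[
\Pr(Z=z,S=s,T_0=Y=y)=\mu(z,s,y),\qquad \mu=\min\{P,cQ\}.
\]
Let $J$ indicate the mismatch event $T_0\notin\{Y,\bot\}$, and put $m=\Pr(J=1)=\sum(cQ-P)_+$. Then $\sum(P-\mu)=\eta+m$, and
\begin{equation}\label{eq:budget}
\eta+2m=\|P-cQ\|_1\le\delta .
\end{equation}

\textbf{Step 2: Narrow down the client.} Write $\mu(z,y)=\sum_s\mu(z,s,y)$. For each $y$, consider the cone of vectors $w=(w_s)\ge0$ for which $\sum_sw_s\mu(\cdot,s,y)$ is a multiple of $\mu(\cdot,y)\in\mathbb R^q$. It is cut out of the non-negative orthant by at most $q-1$ linear equations, so its extreme rays have at most $q$ nonzero coordinates. It contains the all-ones vector, which is therefore a finite sum $\sum_vw^{y,v}$ of vectors on extreme rays.

If $T_0=y$ and $S=s$, use fresh randomness to choose $v$ with probability $w^{y,v}_s$, and put $T=(y,v)$. If $T_0=\bot$, put $T=(\bot,S)$. Then:
\begin{itemize}
\item[(a)] $\I(Z;T|S)=0$.
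\item[(b)] Given $T$, the client takes at most $q$ values.
\item[(c)] Given $T=(y,v)$ and $Y=y$, the law of $Z$ is proportional to $\mu(\cdot,y)$.
\end{itemize}

\textbf{Step 3: The first term.} For a non-negative array $x(z,y)$ with sums $x(y)=\sum_zx(z,y)$, let $\Phi(x)=\sum x(z,y)\ln\frac{x(y)}{x(z,y)}$. Then $H(Z|Y)=\Phi(P)$, and (c) gives $H(Z|T,Y)\ge\Phi(\mu)$. So
\[
\I(Z;T,Y)-G\le\Phi(P)-\Phi(\mu).
\]
Let $\rho(z,y)=P(y)/q$, which has total mass at most $1$. On the segment from $\mu$ to $P$, the inequality $\ln u\le\frac2e\sqrt u$ gives
\[
\frac{\partial\Phi}{\partial x(z,y)}=\ln\frac{x(y)}{x(z,y)}\le\ln q+\frac2e\sqrt{\frac{\rho(z,y)}{x(z,y)}} .
\]
Integrating along the segment and applying Cauchy--Schwarz,
\[
\Phi(P)-\Phi(\mu)\le(\eta+m)\ln q+\frac4e\Big(\sum_{z,y}\big(\sqrt{P(z,y)}-\sqrt{\mu(z,y)}\big)^2\Big)^{1/2}.
\]
Marginalization does not increase Hellinger distance, and $|\sqrt P-\sqrt\mu|\le|\sqrt P-\sqrt{cQ}|$ at each $(z,s,y)$. So the last sum is at most
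\[
\|\sqrt P-\sqrt{cQ}\|_2^2=(1-\sqrt c)^2+\sqrt c\,\|\sqrt P-\sqrt Q\|_2^2\le\eta^2+L,
\]
where we used $\|\sqrt P-\sqrt Q\|_2^2\le\KL(P\|Q)$. Therefore
\begin{equation}\label{eq:first}
\I(Z;T,Y)\le G+(\eta+m)\ln q+\tfrac4e\sqrt{\eta^2+L}.
\end{equation}

\textbf{Step 4: The second term.} The indicator $J$ is a function of $(T,Y)$. When $J=0$, $T$ determines either $Y$ or $S$. With (b), this gives
\[
\I(Y;S|T,Z)\le\I(J;S|T,Z)+m\ln q .
\]
If $m=0$, the right side vanishes. Otherwise put $\theta=m/c$, which is less than $1$ because $\mu\ne0$. Given $Z=z$, $S=s$, and $T=(y,v)$, the probability of a mismatch is $\beta=(1-P/(cQ))_+$, evaluated at $(z,s,y)$. Comparing with the fixed law $\mathrm{Bern}(\theta)$ on the event $T_0\ne\bot$,
\[
\I(J;S|T,Z)\le\sum cQ\,\kl(\beta\|\theta)\le m\ln\frac{\sum cQ\beta^2}{m\theta}+c(1-\theta)\ln\frac1{1-\theta}.
\]
The second inequality uses $\sum cQ\beta=m$, Jensen's inequality, and $1-\beta\le1$. The last term is at most $c\theta=m$. Since $(1-r)_+^2\le2(r\ln r-r+1)$ for $r\ge0$, we have
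\[
\sum cQ\beta^2\le\sum Q(1-P/Q)_+^2\le2L .
\]
Also $m\theta\ge m^2$, so the first term is at most $2m\ln(\sqrt{2L}/m)\le\frac2e\sqrt{2L}$. Therefore
\begin{equation}\label{eq:second}
\I(Y;S|T,Z)\le m\ln q+\tfrac2e\sqrt{2L}+m .
\end{equation}

\textbf{Step 5: Summing.} Add \eqref{eq:first} and \eqref{eq:second}, and use \eqref{eq:budget} and $L\le\delta^2\ln2$:
\[
\Pi-G\le\delta\ln q+\Big[\tfrac4e\sqrt{\eta^2+\delta^2\ln2}+\tfrac2e\delta\sqrt{2\ln2}+\tfrac{\delta-\eta}2\Big].
\]
The bracket is convex in $\eta\in[0,\delta]$. It is at most $2.6\delta$ at $\eta=0$ and at most $2.8\delta$ at $\eta=\delta$. Since $\delta\le\delta(\ell)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aglfop}]
If $L\ge\ln2$, a constant classifier suffices. Otherwise take $T_0$ from Step 1, which did not use the number of groups. Let $\hat Y$ be $T_0$ with $\bot$ replaced by a fixed label. Then $\hat Y$ is locally fair and $err\le\eta+m$. The erasure event is independent of $Z$. Conditioning first on it and then on $J$,
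\[
\I(Z;\hat Y)\le\I(Z;T_0)\le\ln2+m\ln q+\Pr(T_0=Y)\,\I(Z;Y\mid T_0=Y).
\]
The last term is at most $\I(Z;Y\mid\mathbf 1\{T_0=Y\})\le G+\ln2$. Now use \eqref{eq:budget}.

For the lower bound take the federation \eqref{eq:family}. Fano's inequality and Remark~\ref{rem:one} give
\[
\ln2+err\cdot\ln q+\I(Z;\hat Y)\ge\Pi\ge G+\delta(L)\ln(q/2),
\]
and $\delta(L)\le1$ finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The objective is concave and the constraints bound norms of linear maps, so the program is convex. Substitute $\Omega=X^{-2}$ and $C=FX^{-1}$, and put
\[
D=A-BC,\qquad\Gamma=\Omega-I_k-D^\top D .
\]
The program becomes the maximization of $-\frac12\ln\det\Omega$ subject to
\begin{equation}\label{eq:feas}
\Gamma\succeq M^\top M,\qquad\Gamma\succeq C^\top C .
\end{equation}
Feasible points satisfy $\Omega\succeq I_k+C^\top C$, so the sublevel sets of $\det\Omega$ are compact. Fix an optimizer $(C,\Omega)$.

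\textbf{Step 1: The mirror.} Let $C'=(\Gamma-C^\top C)^{1/2}$, let $N'$ be a fresh standard Gaussian vector, and put
\[
W=(W_1,W_2)=(CS+N,\;C'S+N').
\]
The signal matrix of $W$ has Gram matrix $\Gamma\succeq M^\top M$, so $M$ is a contraction times that matrix. The channel from $S$ to $Z$ is therefore a degraded version of the channel from $S$ to $W$. Thus $\I(S;W|T)\ge\I(S;Z|T)$ whenever $T-S-(Z,W)$, which gives $\Delta(W)\le\I(S;W)-\I(S;Z)$. By Theorem~\ref{thm:bounds} and the chain rule,
\begin{equation}\label{eq:glow}
\Pi\ge\I(Y;W)-\I(S;W)+\I(S;Z)=\I(Y;Z,S)-\I(S;W,Y)+\I(S;Z).
\end{equation}
Observing $(W,Y)$ is equivalent to observing $W$ and $R=Y-BW_1=DS+E$. These observations have independent standard noises, so $\Cov(S|W,Y)=\Omega^{-1}$ and $\I(S;W,Y)=\frac12\ln\det\Omega$. Hence the right side of \eqref{eq:glow} is the claimed value.

\textbf{Step 2: The multipliers.} Adding a positive multiple of $I_k$ to $\Omega$ strictly increases both constraints in \eqref{eq:feas}. By (F3), there are $\Lambda_1,\Lambda_2\succeq0$ with
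\begin{equation}\label{eq:kkt}
\Lambda_1+\Lambda_2=\Omega^{-1},\quad\Lambda_2C^\top=\Omega^{-1}D^\top B,\quad\Lambda_1(\Gamma-M^\top M)=0,\quad\Lambda_2C'=0 .
\end{equation}
The first two equations are stationarity in $\Omega$ and in $C$. The last two are complementary slackness.

\textbf{Step 3: The variable $T$.} The residual $\xi=S-\E[S|W,Y]$ is independent of $(W,Y)$, has covariance $\Omega^{-1}$, and equals
\begin{equation}\label{eq:xi}
\xi=S-\Omega^{-1}(C^\top W_1+C'W_2+D^\top R)=\Omega^{-1}(S-C^\top N-C'N'-D^\top E).
\end{equation}
Since $0\preceq\Lambda_2\preceq\Omega^{-1}$, there is a fresh centered Gaussian vector $\zeta$ with covariance $\Lambda_2-\Lambda_2\Omega\Lambda_2$. Put
\[
\xi_2=\Lambda_2\Omega\xi+\zeta,\qquad\xi_1=\xi-\xi_2,\qquad T=\xi_2+\Omega^{-1}D^\top Y .
\]
Then $\Cov(\xi_2)=\Cov(\xi_2,\xi)=\Lambda_2$. So $\xi_1$, $\xi_2$, and $(W,Y)$ are mutually independent, and $\Cov(\xi_1)=\Lambda_1$. We record four properties.
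\begin{itemize}
\item[(a)] By \eqref{eq:kkt} and \eqref{eq:xi}, the coefficients of $N$ and $N'$ in $T$ vanish. So $T$ is a function of $(S,E,\zeta)$, and $T-S-(Z,W)$.
\item[(b)] $\I(W;T|Y)=\I(W;\xi_2|Y)=0$.
\item[(c)] Substituting $R=Y-BW_1$ in \eqref{eq:xi} shows that $S-T-\xi_1$ is a linear function of $W$. As $\xi_1$ is independent of $(W,Y,T)$, we get $\I(Y;S|T,W)=0$ and $\Cov(S|T,W)=\Lambda_1$.
\item[(d)] Let $\Sigma=\Cov(S|T)$. By (a) and (c), $\Lambda_1=(I_k+\Sigma\Gamma)^{-1}\Sigma$. Then \eqref{eq:kkt} gives $\Sigma\Gamma=\Sigma M^\top M$, so $\I(S;W|T)=\frac12\ln\det(I_k+\Sigma\Gamma)=\I(S;Z|T)$.
\end{itemize}

\textbf{Step 4: The bounds meet.} By (a), $N'$ is independent of $(Y,Z,S,T)$, so $\I(Y;Z,S|T)=\I(Y;W,S|T)$. By (b) and (c),
\[
\I(W;T)+\I(Y;Z,S|T)=\I(W;T,Y)+\I(Y;S|T,W)=\I(W;Y).
\]
By (a) and (d), $\I(W;T)-\I(Z;T)=\I(S;W)-\I(S;Z)$. Subtracting, we find that $\I(Z;T)+\I(Y;Z,S|T)$ equals the lower bound in \eqref{eq:glow}. Theorem~\ref{thm:bounds} completes the proof.
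\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
By \eqref{eq:feas}, $\Pi=\I(Z;S)+\I(Y;Z,S)-\frac12\ln\min_c\Omega(c)$, where
\[
\Omega(c)=1+(a-bc)^2+\max\{\kappa^2,c^2\}.
\]
Changing the sign of $a$, $b$, or $\kappa$ preserves this minimum and at most swaps $G$ and $G^*$. So assume $a,\kappa\ge0$ and $b>0$, in which case $G\ge G^*$. Put $c_0=ab/(1+b^2)$.

If $\kappa\le c_0$, the minimum is at $c_0$ and equals $(1+a^2+b^2)/(1+b^2)$. This gives $\Pi=\I(Z;S)+\frac12\ln(1+b^2)=\I(Z;S)+L$. If $\kappa\ge a/b$, the minimum is at $a/b$ and equals $1+\kappa^2$. This gives $\Pi=\I(Y;Z,S)$. In between, $\Omega(c)$ decreases for $c\le\kappa$ and increases for $c\ge\kappa$. At $c=\kappa$ the mirror is $(Z,N')$, and \eqref{eq:glow} equals $G$.
\end{proof}

\end{document}
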